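# Lower bounds for the build-up logarithmic barrier method for LP

Claude

*Autonomous unpublished manuscript*

The build-up method of den Hertog, Roos and Terlaky follows the central path of a subset of the constraints, using Newton steps with exact line search. A step that approaches or crosses an omitted constraint is rejected, and the constraint is added. We show that in each fixed dimension $m\ge4$ the method can stand still at a suitable starting point while it adds all but $O(1)$ of the $n$ constraints, one per iteration. The coefficients have only $O(\log n)$ bits. Each rejected point violates exactly one constraint, so no rule for choosing among the violated constraints helps. A modification of the example refutes the claim that the smallest-slack rule adds only supporting hyperplanes. A second family, whose dimension is proportional to the final number $q^*$ of constraints, requires $\Omega(q^*L)$ iterations. This matches the known upper bound when the proximity parameter is $O(L)$.

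*interior point method; linear programming; logarithmic barrier function; build-up variant; lower bound*

## 1. Introduction

When a linear program has far more constraints than variables, it is attractive to let an interior point method work with only a few of them. Den Hertog, Roos and Terlaky [6] did this for the long-step logarithmic barrier method. Their Build-Up Algorithm adds a constraint when the candidate for the next iterate gives it a slack below $2^{-t}$. They proved that it stops after

$$O\big(q^*(t+L+\ln q^*\mu_0)\big) \tag{1}$$

Newton iterations. Here $q^*$ is the final number of constraints, $L$ the input length and $\mu_0$ the initial barrier parameter. The method was extended to convex programming in [5], and related methods for semi-infinite programming were analyzed in [10]. Its appeal rests on the expectation that $q^*$ is small.

Some other methods that generate constraints come with such a guarantee. The method of Atkinson and Vaidya [2] uses a number of cuts that is polynomial in the dimension and the number of bits of precision. For the analytic center method without deletion, Goffin, Luo and Ye [9] gave a bound that is polynomial in the dimension and the inverse precision. To our knowledge, no lower bound has been published for the method of [6], either on $q^*$ or on the number of iterations.

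Lower bounds are known for methods that use all constraints. The closest in spirit is due to Powell [11], who showed that Karmarkar's algorithm can take about $n/20$ iterations on a problem with $n$ constraints in fixed dimension. Todd and Ye [13] obtained an $\Omega(n^{1/3})$ bound for long-step primal-dual methods.

Deza, Nematollahi and Terlaky [4] bent the central path by means of redundant constraints. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential bound for path-following methods, using coefficients of exponential length. These examples do not address the addition of constraints.

In this note we show that $q^*$ can be as large as $n$, and that the product $q^*L$ in (1) can be attained. Both results concern the algorithm with exact line search, started from an admissible input of our choice. They hold for every fixed reduction parameter, every $t\ge0$ and every rule for selecting the constraints to be added.

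The first result holds in each fixed dimension $m\ge4$, with coefficients of $O(\log n)$ bits. So $q^*$ and the number of iterations can be exponential in the length of a single constraint. The reason is that, close to a vertex, the Newton directions of successive rejected steps imitate the perceptron algorithm. That relaxation methods of this kind can be exponentially slow is classical; see Goffin [8]. We need a run in which every iterate violates exactly one inequality, a new one each time. A modification of the example disproves Theorem 3 of [6]. We also show that such a long stall needs very long trial steps.

The second result gives problems with $m=\Theta(q^*)$ on which every added constraint costs $\Omega(L)$ Newton iterations. Thus (1) is the exact worst-case order when $t$ and $\ln\mu_0$ are $O(L)$. This includes the value $t=L$ considered in [6].

Section 2 recalls the algorithm. Section 3 deals with the number of added constraints, and Section 4 with the cost of each.

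We write $e$ for the all-one vector, $e_i$ for the unit vectors, $\|\cdot\|$ for the Euclidean norm, and $\|p\|_H=(p^THp)^{1/2}$.

## 2. The algorithm and its Newton step

We consider the problem

$$\text{(D)}\qquad \max\{b^Ty:\ s(y):=c-A^Ty\ge0\},$$

where $A$ is an $m\times n$ matrix with columns $a_i$. The data are integers of total binary length $L$. For a set $Q$ of $q$ constraints, put

$$f_Q(y,\mu)=\frac{b^Ty}{\mu}+\sum_{i\in Q}\ln s_i,\qquad H=\sum_{i\in Q}\frac{a_ia_i^T}{s_i^2},\qquad p=H^{-1}\nabla f_Q .$$

For $i\in Q$ define

$$d_i=-a_i^Tp/s_i,\qquad \lambda_i=\mu(1-d_i)/s_i .$$

Thus $d_i$ is the relative change of $s_i$ along the Newton direction $p$. The Newton equation says that $A_Q\lambda=b$. The distance to the central path is measured, as in [12], by

$$\delta=\|d\|=\|p\|_H=\min_x\big\{\|(x_is_i/\mu-1)_{i\in Q}\|:\ A_Qx=b\big\}. \tag{2}$$

**Build-Up Algorithm** [6]

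```
Input: μ = μ0, t ≥ 0, 0 < θ < 1, a set Q, and y with s(y) > 0 and δ ≤ 1/2.
while Σ λ_i s_i > 2^(-2L) do
    μ := (1 − θ)μ;
    while δ > 1/2 do
        y+ := y + αp, where α > 0 maximizes f_Q(y + αp, μ);
        if s_i(y+) ≥ 2^(-t) for all i outside Q
            then y := y+
            else add to Q one or more i outside Q with s_i(y+) < 2^(-t).
```

We call $y^+$ the *candidate*, and an iteration that rejects it a *null step*. The choice made in the last line is the *selection rule*. The basic version in [6] adds all eligible constraints. At the outer test we have $\sum\lambda_is_i\ge\mu/2$, so the algorithm will not stop during the runs described below.

A null step is *forced* if one omitted constraint has slack at most $-1$ at the candidate and all other omitted constraints have slack at least 1. In both of our main examples, all null steps that we count are forced, and the accepted candidates give all omitted constraints a slack of at least 1. These runs therefore depend neither on $t$ nor on the selection rule.

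The next lemma is taken from [6, Lemmas 4 and 5]; see also [7].

**Lemma 1.** *The line search increases $f_Q$ by at least $\delta-\ln(1+\delta)$. If $\delta\le\frac12$ at $(y,\mu)$ and $\bar\mu=(1-\theta)\mu$, then*
$$\max f_Q(\cdot,\bar\mu)-f_Q(y,\bar\mu)\le\frac{\theta}{1-\theta}\big(\theta q+3\sqrt q\big)+\frac13 .$$

Put $\rho_i=s_i(y)/s_i(y^+)=1/(1+\alpha d_i)$. The derivative of $f_Q$ along $p$ vanishes at $y^+$. This condition can be written in either of the forms

$$\sum_{i\in Q}\rho_i=q+\frac{b^T(y^+-y)}{\mu},\qquad \frac1\alpha=\frac{\sum_{i\in Q}d_i^2\rho_i}{\sum_{i\in Q}d_i^2}. \tag{3}$$

Finally, multiplying a constraint by a positive number does not affect $p$, $\delta$ or $\alpha$.

## 3. The number of added constraints

In this section $m\ge4$ and $\theta$ are fixed, and constants may depend on them. The integer $N$ is large. We take $\theta=\frac12$; the Appendix gives the small change needed for other values.

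We begin with a sequence of points in the hyperplane $E=\{u\in\mathbb R^{m-1}:e^Tu=0\}$.

**Lemma 2.** *There are integer points $X_0=0,X_1,\dots,X_N$ in $E$, of norm at most $R=\Theta(N^{4/(m-3)})$, such that the steps $D_k=X_{k+1}-X_k$ satisfy*
$$D_k^T(X_j-X_k)\ge2\qquad(0\le k<N,\ \ 0\le j\le N,\ \ j\ne k).$$

**Proof.** Let $h=\lceil(N+1)^{1/(m-3)}\rceil$. The grid $\{1,\dots,h\}^{m-3}$ contains a path of distinct points $\eta_0,\dots,\eta_N$ with $\|\eta_{k+1}-\eta_k\|=1$. Put $W=(m-3)h^2$, so that $\|\eta_k\|^2\le W$. Identify $E$ isometrically with $\mathbb R\times\mathbb R^{m-3}$, and define

$$Y_k=(-1)^k\big(2W^2-\|\eta_k\|^2,\ 2W\eta_k\big).$$

Consider the product $(Y_{k+1}-Y_k)^T(Y_j-Y_k)$. If $j-k$ is odd, it is at least $(4W^2-2W)^2\ge2W^2$. If $j-k$ is even and nonzero, it equals

$$4W^2(\eta_j-\eta_k)^T(\eta_j-\eta_{k+1})-\big(\|\eta_k\|^2+\|\eta_{k+1}\|^2\big)\big(\|\eta_j\|^2-\|\eta_k\|^2\big).$$

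The integer $(\eta_j-\eta_k)^T(\eta_j-\eta_{k+1})$ equals $\frac12(\|\eta_j-\eta_k\|^2+\|\eta_j-\eta_{k+1}\|^2-1)$, so it is at least 1. Hence the product is again at least $2W^2$.

Let $X_k$ be an integer point of $E$ nearest to $C(Y_k-Y_0)$, where $C$ is a large constant. The rounding errors are $O(1)$, and $\|Y_k\|=O(W^2)$. So $D_k^T(X_j-X_k)\ge2C^2W^2-O(CW^2)\ge2$, and $\|X_k\|=O(h^4)$. □

With large integer constants $C_1$ and $C_2$, to be chosen in Lemma 4, put

$$\varepsilon=1/\lceil C_1R^2\sqrt N\,\rceil,\qquad Z=C_2\varepsilon^{-2},$$

$$\beta_k=D_k^TX_k+1,\qquad v_k=\varepsilon D_k-\frac{\varepsilon^2\beta_k}{m-1}\,e .$$

Note that $\|v_k\|=O(\varepsilon R)=o(1)$. We need one more parameter. The function

$$\chi(g)=(1+g^2)\Big(\frac1{g(g-1)}-1\Big)$$

tends to infinity as $g\downarrow1$, and $\chi(\frac32)<2$. So we can fix a rational $g\in(1,\frac32)$ with

$$m-2<\chi(g)<m-1. \tag{4}$$

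The variables are $y=(u,w)\in\mathbb R^{m-1}\times\mathbb R$, and we write $\xi_i(u)=u_1+\dots+u_i$. The problem is to maximize $w$ subject to

$$\begin{array}{lll}
\text{(a)}& w\le1,\quad |\xi_i(u)-(i-4)|\le Z, & i=1,\dots,m-1,\\
\text{(b)}& 1+u_i\ge0, & i=1,\dots,m-1,\\
\text{(c)}& 1-gw\ge0,&\\
\text{(d)}& 1+v_k^Tu\ge0, & k=0,\dots,N-1.
\end{array}$$

We start at $y=0$, with the $2m-1$ constraints (a) as $Q$ and with $\mu_0=2/(1+g)$. Then $\delta=\frac12(g-1)+O(Z^{-1})<\frac12$, so the input is admissible. After the first reduction we have $1/\mu=1+g$.

The barrier function is a sum of a function of $u$ and a function of $w$. So the parts $p_u$ and $p_w$ of the Newton direction can be computed separately. The variable $w$ keeps the steps short until the constraints (b) have been added.

**Lemma 3.** *The first $m$ candidates violate, in turn, the $m-1$ constraints (b) and then (c). At each of these candidates the violated constraint has slack $-\Omega(1)$, and all other omitted constraints have slack $\Omega(1)$.*

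**Proof.** Suppose that $y=0$ and that $Q$ consists of (a) and the first $j$ constraints (b), where $0\le j\le m-1$. Then $p_w=g$, so $\delta>1$. The vector $p_u$ minimizes

$$\sum_{i\le j}(1-u_i)^2+\sum_{i=1}^{m-1}h_i\big(\xi_i(u)-\hat\xi_i\big)^2 .$$

Here $h_i=\Theta(Z^{-2})$ and $\hat\xi_i=i-4+O(Z^{-2})$ come from the two bounds on $\xi_i$. Use $u_1,\dots,u_j,\xi_{j+1},\dots,\xi_{m-1}$ as coordinates. The minimizer has $u_i=1+O(Z^{-2})$ for $i\le j$, and $\xi_i=\hat\xi_i$ for $i>j$. With the convention $e_m=0$, this gives

$$p_u=e-4e_{j+1}+O(Z^{-2}).$$

For $0\le\alpha<1/g$, the derivative of the barrier function along $p$ is therefore

$$g\Big(1+g-\frac1{1-g\alpha}\Big)+\frac j{1+\alpha}+O(Z^{-2}). \tag{5}$$

Without the error term, (5) is strictly decreasing and has a unique zero $\alpha_j$. The step length is $\alpha_j+o(1)$, and $\alpha_j\ge\alpha_0=1/(1+g)>\frac25$.

At $\alpha=g^{-2}$ the main part of (5) equals $g^2(j-\chi(g))/(1+g^2)$. So by (4) we have $\alpha_j<g^{-2}$ for $j\le m-2$, while $\alpha_{m-1}>g^{-2}$.

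We can now read off the slacks at the candidate, up to $o(1)$. The slack of (c) is $1-g^2\alpha_j$, which is positive for $j\le m-2$ and negative for $j=m-1$. For $j\le m-2$, the next constraint (b) has slack $1-3\alpha_j<-\frac15$, and the later ones have slack $1+\alpha_j$. All constraints (d) have slack 1. □

From now on the derivative with respect to $w$ is $(1+g)-1-g=0$, so $p_w=0$. The next lemma shows that $p_u$ follows the perceptron iteration

$$P_0=e,\qquad P_{k+1}=P_k+v_k .$$

**Lemma 4.** *Let $y=0$, and let $Q$ consist of (a), (b), (c) and the first $k$ constraints (d), where $0\le k<N$. If $C_1$ and $C_2$ are large enough, then $\delta>\frac12$, the step length is $\Theta(Z)$, and the iteration is a forced null step that adds $1+v_k^Tu\ge0$.*

**Proof.** The gradient with respect to $u$ is $P_k+O(Z^{-2})$. The corresponding block of $H$ is

$$H_u=I+\sum_{j<k}v_jv_j^T+O(Z^{-2}),\qquad H_u\succeq I .$$

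In the estimates that follow, the implied constants do not depend on $C_1,C_2\ge1$. Since $\beta_j=O(R^2)$, we have $P_k=\tau e+\varepsilon X_k$ with $\tau=1+O(N\varepsilon^2R^2)$. So for every $j<N$,

$$v_j^TP_k=\varepsilon^2\big(D_j^TX_k-\tau\beta_j\big)=\varepsilon^2\big(D_j^T(X_k-X_j)-1+O(N\varepsilon^2R^4)\big). \tag{6}$$

In particular $v_j^TP_k=O(\varepsilon^2R^2)$. Substituting $P_k$ in the Newton equation leaves the residual

$$-\sum_{j<k}v_j(v_j^TP_k)+O(Z^{-2})=O(N\varepsilon^3R^3).$$

As $H_u\succeq I$, it follows that $p_u=P_k+O(N\varepsilon^3R^3)$. Because $\|v_j\|=O(\varepsilon R)$, the final expression in (6) is also valid for $v_j^Tp_u$.

We have $N\varepsilon^2R^4\le C_1^{-2}$. Choose $C_1$ so that the error term in this expression is at most $\frac12$ in absolute value. Lemma 2 then gives

$$v_k^Tp_u\le-\tfrac12\varepsilon^2,\qquad v_j^Tp_u\ge\tfrac12\varepsilon^2\quad(j\ne k). \tag{7}$$

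Moreover $p_u=e+o(1)$, so its entries lie in $[\frac12,2]$, and $\delta\ge\|p_u\|>\frac12$.

Consider the derivative along $p$ for $0\le\alpha\le Z/(8m)$. The bounds on the $\xi_i$ have slack at least $Z/2$ there, so their contribution is $O(1/Z)$. Each constraint (b) contributes at least $1/(2+\alpha)$. By (7), the constraints (d) in $Q$ contribute positive terms. The derivative is therefore positive for $\alpha\le c_0Z$, where $c_0>0$ depends only on $m$.

So the step length is at least $c_0Z$, and by (a) it is $O(Z)$. Choose $C_2\ge4/c_0$. By (7), the $k$-th constraint (d) then has slack at most $-1$ at the candidate, and all later ones have slack at least 1. □

**Theorem 1.** *Fix $m\ge4$ and $\theta\in(0,1)$. For all large $n$ there is a problem (D) with $m$ variables, $n$ constraints and integer coefficients of absolute value*
$$O\big(n^{1+16/(m-3)}\big), \tag{8}$$
*and an admissible input with $|Q|=O(1)$, with the following property. For every $t\ge0$ and every selection rule, the first $n-|Q|$ iterations are forced null steps at the starting point. In particular $q^*=n$. Every added constraint defines a facet of the feasible region, and the step lengths in these iterations are bounded by (8).*

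**Proof.** Multiply the constraints (d) by $(m-1)\varepsilon^{-2}$, and then multiply all constraints by a suitable integer constant. The data become integers of absolute value $O(Z)$, where $Z=O(NR^4)$ and $N=n-O(1)$. This gives (8).

If the constant is large enough, the null steps of Lemma 3 are forced, and all slacks at the origin are at least 2. Lemma 4 supplies the remaining $N$ null steps.

Each candidate violates one constraint and satisfies all others strictly. The segment from the origin to the candidate thus contains a feasible point at which only that constraint is active. Hence the constraint defines a facet. □

In fixed dimension there are $2^{O(\Lambda)}$ different constraints with $\Lambda$-bit coefficients. Theorem 1 shows that the algorithm can collect $2^{\Omega(\Lambda)}$ of them. We have $\delta>\frac12$ throughout this stall, so deleting constraints at approximate centers would not shorten it.

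Theorem 3 of [6] states that only supporting hyperplanes are added if $t\ge L$ and the constraint with the smallest slack is selected. Its proof bounds the slack of a non-supporting constraint over the feasible region. However, the slacks are tested at the candidate, which may be infeasible. The statement fails in a strong sense.

**Theorem 2.** *Fix $m\ge4$ and $\theta\in(0,1)$. For all large $n$ there is a problem with $m$ variables, $n$ constraints and coefficients of $O(\log n)$ bits, and an admissible input, on which the smallest-slack rule adds $n-O(1)$ non-supporting constraints. This holds for every $t\ge0$.*

**Proof.** Multiply all constraints of Theorem 1 by $CZ$, where $C$ is a large integer constant. Append the constraints $-1\le2u_i\le1$, leaving them outside the initial set $Q$.

At each of the candidates above, the violated old constraint has slack at most $-CZ$. The slacks of the new constraints are $O(Z)$ in absolute value, with a constant independent of $C$. So the rule selects the same constraints as before.

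On the cube $\max_i|u_i|\le\frac12$, all constraints (b) and (d) have positive slack. Hence none of them is supporting. □

If the rule compares the slacks of the eligible constraints at the restored iterate, the same conclusion follows by scaling up the new constraints instead of the old ones.

The steps in Theorem 1 are slightly longer than $n$ when $m$ is large. This is nearly necessary. The following bound holds for any rule for the step length. Its proof is a determinant argument of the kind used in [9].

**Theorem 3.** *Consider $N$ consecutive null steps at the same $y$ and $\mu$, with step lengths at most $\bar\alpha$, where $\bar\alpha\ge1$. Suppose that each adds one constraint, whose slack at the candidate is at most half its slack at $y$. Let $H_0$ and $\delta_0$ be the initial values of $H$ and $\delta$, and let $\|a_i/s_i\|_{H_0^{-1}}\le\gamma$ for the added constraints. Then*
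$$N\le\bar\alpha\big(\delta_0^2+2m\ln(1+N\gamma^2/m)\big).$$

**Proof.** For the added constraint put $a=a_i/s_i$, $\pi=a^Tp$ and $\sigma=a^TH^{-1}a$. By assumption $2\pi\ge1/\bar\alpha$. The addition subtracts $a$ from the gradient and adds $aa^T$ to $H$. By the Sherman–Morrison formula, $\delta^2$ increases by

$$\frac{\sigma-2\pi-\pi^2}{1+\sigma}\le-\frac1{\bar\alpha}+\frac{2\sigma}{1+\sigma}\le-\frac1{\bar\alpha}+2\ln(1+\sigma).$$

At the same time $\det H$ is multiplied by $1+\sigma$. The product of these factors is at most $(1+N\gamma^2/m)^m$, by the arithmetic–geometric mean inequality. Since $\delta^2$ stays nonnegative, summation gives the result. □

For the problem of Theorem 1 we have $\delta_0=O(1)$ and $\gamma=O(Z)$. If step lengths were restricted to $\alpha\le1$ and constraints were added singly, the initial stall would last only $O(\ln n)$ iterations.

## 4. The cost of an added constraint

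The analysis in [6] charges $O(t+L)$ iterations to each added constraint. One might hope that an exact line search leaves a nearby constraint in a few long steps. We show that it need not. The obstacle is the familiar orthogonality of successive steps under exact line search.

We use the function $\psi(\rho)=\rho-1-\ln\rho\ge0$ and the elementary inequalities

$$\exp(-1-\psi(\rho))\le\rho\le2\psi(\rho)+2,\qquad(\rho-1)^2\le2\max(1,\rho)\,\psi(\rho). \tag{9}$$

The first lemma applies to any linear program.

**Lemma 5.** *Let $F=f_Q(\cdot,\mu)$ have a unique maximizer, and let $j\notin Q$. Let $y^0,\dots,y^K$ be successive Newton iterates with exact line search for $F+\ln s_j$. Suppose that $d_j\ge\frac12$ at $y^0,\dots,y^{K-1}$, and that $d_j\le\kappa(\sum_{i\in Q}d_i^2)^{1/2}$ at $y^0$. Then*
$$\ln\frac{s_j(y^K)}{s_j(y^0)}\le10K+4\big(\max F-F(y^0)\big)+\ln(1+\kappa).$$

**Proof.** For $0\le k<K$ put

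$$\rho_i^k=\frac{s_i(y^k)}{s_i(y^{k+1})},\qquad 1+\gamma_k=\frac{s_j(y^{k+1})}{s_j(y^k)},\qquad\Delta_k=\sum_{i\in Q}\psi(\rho_i^k),$$

and let $E_k=\exp(1+\Delta_k)$. Note that $\gamma_k>0$. Direct calculation and exactness of the line search give

$$F(y^{k+1})-F(y^k)=\Delta_k+\nabla F(y^{k+1})^T(y^{k+1}-y^k)=\Delta_k-\frac{\gamma_k}{1+\gamma_k}.$$

Consequently,

$$\sum_{k<K}\ln E_k\le2K+\max F-F(y^0). \tag{10}$$

By (9), we have $1/E_k\le\rho_i^k\le E_k$ for $i\in Q$, and

$$\sum_{i\in Q}(1-\rho_i^k)^2\le2E_k\Delta_k\le E_k^2,\qquad\sum_{i\in Q}(1/\rho_i^k-1)^2\le E_k^4. \tag{11}$$

Also $\rho_j^k<1$. So the second identity in (3) shows that the $k$-th step length is at least $1/E_k$. Hence $\gamma_k\ge1/(2E_k)$ and $\gamma_k/(1+\gamma_k)\ge1/(3E_k)$.

The gradient of $F+\ln s_j$ at $y^{k+1}$ is orthogonal to $y^{k+1}-y^k$. Thus two successive steps are orthogonal with respect to the Hessian at $y^{k+1}$. In terms of the slacks this reads

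$$\frac{\gamma_k}{1+\gamma_k}\,\gamma_{k+1}+\sum_{i\in Q}(1-\rho_i^k)(1/\rho_i^{k+1}-1)=0 .$$

The Cauchy–Schwarz inequality and (11) give $\gamma_{k+1}\le3E_k^2E_{k+1}^2$. For the first step, the hypothesis on $\kappa$ and (11) give $\gamma_0\le\kappa E_0^2$. Therefore

$$\prod_{k<K}(1+\gamma_k)\le(1+\kappa)\,4^K\prod_{k<K}E_k^4 .$$

Taking logarithms and using (10) completes the proof. □

To reach the bound (1), many constraints must be added in this way, one after another. They must also share a single large coefficient, since otherwise $L$ would grow too fast.

Let $r\ge1$ and $\ell\ge r^3$ be integers, with $\ell$ large in terms of $\theta$. From here on, constants depend only on $\theta$, and $o(1)$ refers to $\ell\to\infty$. Put

$$B=2^\ell,\qquad M=\ell^5,\qquad\mu_0=BM^r=B^{1+o(1)} .$$

The variables are $w,z_0,z_1,\dots,z_r$. We maximize $-Bw-4rz_0$ subject to the nonnegativity of the slacks

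$$s_0=w,\qquad s_{j^\pm}=z_0\pm z_j,\qquad s_j=w+z_j-c_j\qquad(j=1,\dots,r).$$

The integers $c_j$ will be chosen later, in the ranges

$$\ell^2M^{r-j}\le c_j\le2\ell^2M^{r-j}. \tag{12}$$

The input length is $L=\Theta(\ell)$, because all data other than $B$ take $O(r^2\ln\ell)$ bits.

Let $Q_k$ consist of the constraints $0$, all $j^\pm$, and $1,\dots,k$. The following weights satisfy $A_{Q_k}x=b$:

$$x_0=B-2k,\qquad(x_{j^+},x_{j^-},x_j)=(1,3,2)\ \ (j\le k),\qquad x_{j^+}=x_{j^-}=2\ \ (j>k).$$

Put $\sigma_i=x_is_i/\mu$. Up to a term independent of $y$, the function $-f_{Q_k}$ then equals

$$\Phi_k=\sum_{i\in Q_k}\psi(\sigma_i).$$

We start with $Q_0$, at $w=M^r$, $z_0=\mu_0/2$ and $z_1=\dots=z_r=0$. All $\sigma_i$ equal 1 there, so $\delta=0$. By (12), all omitted slacks are at least 1.

We only consider $B\le\mu\le\mu_0$, so that $c_j\le\mu/4$. At the point $w=\mu/B$, $z_0=\mu$, $z_1=\dots=z_r=\mu/2$, every $\sigma_i$ is $\Theta(1)$. Hence $\min\Phi_k=O(r)$.

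By Lemma 1, an inner loop with set $Q_k$ therefore starts with $\Phi_k=O(r)$. As long as no constraint is added, it takes $O(r)$ steps, and by (9) its iterates satisfy

$$\Phi_k=O(r),\qquad w=O(r\mu/B). \tag{13}$$

After an addition the potential is much larger. The next lemma controls $w$ in that situation as well.

**Lemma 6.** *Let $Q=Q_k$, $B\le\mu\le\mu_0$ and $\Phi_k\le1.1\ln B$. Then $|\lambda_j|\le B^{0.65}$ for $1\le j\le k$. If moreover*
$$w\ge\mu/(\ell^2B), \tag{14}$$
*then (14) also holds at the candidate.*

**Proof.** By (9) we have $\sum\sigma_i=O(\ell)$, and then $\delta=O(\ell)$ by (2). So for $i\ne0$,

$$|\lambda_i|=x_i|1-d_i|/\sigma_i=O(\ell/\sigma_i).$$

At most one $\sigma_i$ is below $B^{-0.6}$, since two such values would give $\Phi_k\ge1.2\ln B-2$. Thus either $\sigma_j$ is at least $B^{-0.6}$, or both $\sigma_{j^+}$ and $\sigma_{j^-}$ are. The equation $A_Q\lambda=b$ contains $\lambda_j=\lambda_{j^-}-\lambda_{j^+}$. In either case we obtain $|\lambda_j|=O(\ell B^{0.6})$, which proves the first assertion.

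The same system gives $\lambda_0=B-\sum_{j=1}^k\lambda_j<2B$. If $w\le\mu/(2B)$, then $d_0=1-\lambda_0w/\mu>0$, so $w$ increases.

Now suppose that $w>\mu/(2B)$. Since $b^T(y^+-y)=x^T(s(y)-s(y^+))\le x^Ts(y)$, the first identity in (3) gives

$$w/w^+\le q+\sum\sigma_i=O(\ell).$$

So $w^+\ge\mu/(\ell^2B)$ for large $\ell$. □

**Theorem 4.** *Fix $\theta\in(0,1)$. For all $r\ge1$ and all sufficiently large $\ell\ge r^3$ there is a problem (D) with $r+2$ variables, $3r+1$ constraints and $L=\Theta(\ell)$, and an admissible input with $\ln\mu_0=O(L)$, with the following property. For every $t\ge0$ and every selection rule, the algorithm adds $r$ constraints, in $r$ different inner loops. After each addition the inner loop continues for at least $\ell/50$ iterations. The total number of iterations is thus $\Omega(q^*L)$, and it is $\Theta(q^*L)$ if $t=O(L)$.*

**Proof.** Let *stage* $j$ consist of the inner loops with

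$$M^{r-j}<\mu/B\le M^{r-j+1}.$$

There are $\Theta(\ln\ell)$ such loops. We choose $c_1,c_2,\dots$ in turn, so that stage $j$ starts with $Q_{j-1}$ and adds only constraint $j$.

We will see that $\Phi_k\le1.1\ln B$ holds throughout. Inequality (14) holds initially and is preserved when $\mu$ is reduced. By Lemma 6 it then holds at all iterates and candidates.

As long as constraint $i$ is omitted, the barrier function is even in $z_i$. So $z_i$ remains zero and $s_i=w-c_i$. For $i>j$, (12) and (14) show that during stage $j$

$$s_i\ge M^{r-j}/\ell^2-2\ell^2M^{r-j-1}\ge1 .$$

Hence the constraints $i>j$ play no role in stage $j$, whatever values they receive in (12). Also, stage $j$ starts with $s_j\ge1$.

To choose $c_j$, run stage $j$ tentatively without constraint $j$. This run has $O(r\ln\ell)$ candidates, whereas the range (12) contains more than $\ell^2$ integers. So we can choose $c_j$ at distance at least 1 from the $w$-coordinate of every candidate.

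By (13), the tentative run ends with $w=O(rM^{r-j})<c_j$. It therefore has a first candidate with $w\le c_j-1$. The actual run agrees with the tentative one up to this candidate, and then adds constraint $j$ in a forced null step. At the current iterate $y^0$ we have

$$1\le s_j\le w=O(r\mu/B).$$

Passing from $\Phi_{j-1}$ to $\Phi_j$ changes three weights by bounded factors, which changes the potential by $O(r)$. The new term is $\psi(2s_j/\mu)\le\ln\mu$. Thus

$$\Phi_j(y^0)\le O(r)+\ln\mu_0\le1.1\ln B .$$

This bound persists during the inner loop, and (13) applies again in the later loops of the stage. This establishes the bound on $\Phi_k$ used above.

It remains to count the iterations that follow the addition. As long as $s_j\le\mu B^{-0.7}$, Lemma 6 gives

$$|1-d_j|=|\lambda_j|s_j/\mu\le B^{-0.05}. \tag{15}$$

Then $\delta\ge d_j>\frac12$, so the inner loop continues. Let $y^K$ be its first iterate with $s_j>\mu B^{-0.7}$. We have

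$$\ln\frac{s_j(y^K)}{s_j(y^0)}\ge0.3\ln B-O(\ln\ell). \tag{16}$$

We apply Lemma 5 with $Q=Q_{j-1}$. By (13), $\max F-F(y^0)=O(r)$.

To bound $\kappa$, let $\bar p$ be the rejected direction, and let $H$ be the matrix of $Q_{j-1}$ at $y^0$. Put $\bar\delta=\|\bar p\|_H>\frac12$. The new direction $p$ satisfies

$$Hp=H\bar p+(\lambda_j/\mu)\nabla s_j .$$

The $z_j$-component of $\bar p$ is zero, so $|\nabla s_j^T\bar p|=|\bar p_w|\le\bar\delta w$. Multiplying by $\bar p^T$ and using the Cauchy–Schwarz inequality, we get

$$\|p\|_H\ge\bar\delta-|\lambda_j|w/\mu\ge\tfrac12-o(1).$$

Together with (15), this shows that we may take $\kappa=3$.

Lemma 5 and (16) now give $10K\ge(0.3\ln2-o(1))\ell$, and hence $K\ge\ell/50$. The $r$ stages together take at least $r\ell/50$ iterations, and $q^*=3r+1$. The upper bound follows from (1). □

We have not determined whether Theorem 1 holds for $m\le3$, whether $\Omega(q^*L)$ iterations can occur in fixed dimension, or whether the term $q^*t$ in (1) is needed when $t$ is much larger than $L$.

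## Appendix: Other values of the reduction parameter

We adapt the problem of Section 3 to an arbitrary fixed $\theta\in(0,1)$. Choose a rational number $\kappa$ with

$$|\theta(1+g+\kappa)-g|\le\tfrac14 .$$

Then $1+g+\kappa>0$. Put $1/\mu=1+g+\kappa$ and $\mu_0=\mu/(1-\theta)$. Add $K$ copies of the constraint $\kappa w\le K$ to the initial set (a), where $K$ is a large constant.

For the parameter $\mu_0$, the derivative of the barrier function with respect to $w$ at the origin is $g-\theta(1+g+\kappa)$. The second derivative has absolute value at least 1. So $\delta\le\frac14+O(Z^{-1})$, and the input is admissible.

For the parameter $\mu$ this derivative is $g$, as before, and $p_w=g+O(1/K)$. On $0\le w\le1$, the new barrier terms have derivative $-\kappa+O(1/K)$. So (5) changes by $O(1/K)$, uniformly on compact subsets of $[0,1/g)$. The inequalities for the $\alpha_j$ are strict, so Lemma 3 remains valid for large $K$.

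Once (c) has been added, the derivative with respect to $w$ is again exactly zero. Lemma 4 and the proofs of Theorems 1 and 2 are unchanged.
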